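# Asymptotic cones of higher order and approximation by Frank–Wolfe sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterating the second order asymptotic cone of a closed convex set $K\subseteq\mathbb R^n$ produces asymptotic cones of all orders. We relate their number to the existence of minimizers of nonconvex quadratic functions. If $K$ is semialgebraic, or more generally definable in an o-minimal structure, then $K$ is a Hausdorff limit of convex Frank–Wolfe sets if and only if it has finitely many asymptotic cones. The approximating sets can be chosen so that their powers and polyhedral sections are also Frank–Wolfe sets. Without definability, a set with finitely many asymptotic cones still shares them with a convex set on which every polynomial of degree at most three attains its infimum when this is finite. Hausdorff approximation, however, may then fail.

**Key words.** Asymptotic cone; second order asymptotic cone; barrier cone; Frank–Wolfe theorem; quadratic programming; o-minimal structure.

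## 1 Introduction

In 1956 Frank and Wolfe [11] proved that a quadratic function which is bounded below on a polyhedron attains its infimum there. Sets with this property are now called Frank–Wolfe sets. Kummer [16] showed that the sum of a compact convex set and a polyhedral cone is such a set. Luo and Zhang [17] did the same for a polyhedron cut by one convex quadratic inequality. They also showed that two such inequalities are too many: on
$$\{x\in\mathbb R^4:\ x_1^2\le x_3,\ x_2^2\le x_4\} \tag{1}$$
the function $x_1^2-2x_1x_2+x_3x_4$ does not attain its infimum $-1$. Thus the property is not even inherited by products. On polyhedra, the theorem extends to cubic functions [2, 3]; for recent mixed integer versions see [6].

Martínez-Legaz, Noll and Sosa [18] undertook the search for larger classes of Frank–Wolfe sets. They proved that the sum of a compact set and a closed convex cone is a Frank–Wolfe set only if the cone is polyhedral, using a theorem of Mirkil [19]. They also showed that *convex* quadratic functions attain their finite infima on a convex set exactly when all its linear images are closed, a condition studied by Klee [15]. For general quadratic functions, (1) shows that this condition is insufficient.

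Second order asymptotic cones were introduced by Hadjisavvas and Luc [12], and described in the convex case by Flores-Bazán, Hadjisavvas and Lara [10]. Their purpose was to treat existence and closedness questions for which the first order cone is too coarse (see [20] for a recent study of this limitation). Asymptotic cones of convex sets do not change under perturbations of finite Hausdorff distance, whereas attainment does. What they can be expected to decide is therefore whether a failure of the Frank–Wolfe theorem can be removed by a small perturbation of the set.

Our main result, Theorem 4.4, settles this question for *tame* sets, that is, sets definable in an o-minimal structure. These include all semialgebraic sets, and also those described by polynomials and exponentials. *A tame closed convex set is a Hausdorff limit of convex Frank–Wolfe sets if and only if it has finitely many asymptotic cones, all orders being counted. Otherwise, its distance from every convex Frank–Wolfe set is infinite.* For instance, every nonempty set defined by finitely many convex polynomial inequalities, (1) included, is such a limit, while the Lorentz cone is not. The approximating sets are in general not tame, and they retain the Frank–Wolfe property under powers, polyhedral sections and affine images.

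Two further results concern closed convex sets that need not be tame. If such a set has finitely many asymptotic cones, it shares them with a convex set to which attainment theorems for semialgebraic functions on polyhedra carry over (Theorem 4.7). In particular, every closed convex cone is the asymptotic cone of a convex Frank–Wolfe set, in contrast with the classes recalled above. On the other hand, there is a closed convex set in $\mathbb R^4$ with only two asymptotic cones whose distance from every Frank–Wolfe set is infinite (Theorem 4.9). So tameness cannot be dropped from the main result.

The idea of the approximation is the following. For each asymptotic cone we use a locally polyhedral set that approaches the boundary of the $\varepsilon$-neighbourhood of a projection of $K$ more slowly than any definable rate. No quadric can follow such a boundary to infinity, so minimizing sequences behave as they do on a polyhedron.

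Several ingredients have precedents. Chains of asymptotic directions are closely related to facial reduction [5], lexicographic tangents [23] and astral points [9]. The counting argument in Proposition 3.3 is the classical one for singular points of convex sets [1]. Locally polyhedral approximation goes back to Klee [14], and the proof of Theorem 4.9 imitates Khintchine's construction of singular vectors [13]. Hausdorff limits of sums of a compact convex set and a cone were characterized in [7].

Section 2 fixes the terminology. Section 3 describes the cones of higher order and obtains the necessary condition. Section 4 contains the three theorems and an application to convex functions.

## 2 Basic definitions

Throughout, $K\subseteq\mathbb R^n$ is nonempty, closed and convex, and $\mathbb B$ is the closed unit ball. The support function of $K$ is $\sigma$, and its barrier cone is $B=\operatorname{bar}K=\operatorname{dom}\sigma$. Sets at finite Hausdorff distance have the same barrier cone. For a convex cone $F$ we write $F^\circ$ for its polar, $F^\perp$ for its orthogonal complement, and $\pi_F$ for the orthogonal projection onto $\operatorname{span}F$. The asymptotic cone of a nonempty convex set $A$ is $A^\infty=(\operatorname{bar}A)^\circ$ [22, Corollary 14.2.1].

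Faces are understood to be nonempty. Every face $F$ of $B$ is a convex cone with $F=B\cap\operatorname{span}F$, and the relative interiors of the faces partition $B$ [22, §18].

By [10, Proposition 3.7], the second order asymptotic cone of $K$ at $u\in K^\infty$ is $K^{\infty2}[u]=(K+\mathbb Ru)^\infty$. This formula can be iterated.

**Definition 2.1** *Let $u_1,\dots,u_r\in\mathbb R^n$, $r\ge0$, and $L_i=\operatorname{span}\{u_1,\dots,u_i\}$, $L_0=\{0\}$. We call $(u_1,\dots,u_r)$ a chain if $u_i\in(K+L_{i-1})^\infty$ for all $i$. In this case*
$$K^{\infty(r+1)}[u_1,\dots,u_r]=(K+L_r)^\infty$$
*is an asymptotic cone of order $r+1$. The asymptotic cones of $K$ are those of all orders.*

A quadratic function is a polynomial of degree at most two.

**Definition 2.2** *A nonempty set is a Frank–Wolfe set if every quadratic function that is bounded below on it attains its infimum on it. We call $K$ completely Frank–Wolfe if*
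$$\{x\in P:\ T_jx\in K,\ j=1,\dots,m\} \tag{2}$$
*is empty or a Frank–Wolfe set, for every polyhedron $P\subseteq\mathbb R^N$ and all affine maps $T_1,\dots,T_m:\mathbb R^N\to\mathbb R^n$.*

The sets (2) include $K$, $K\cap P$, $K\times P$ and $K\times\dots\times K$. Affine images of Frank–Wolfe sets are Frank–Wolfe sets. They are also closed, as one sees by minimizing $\|Tx-b\|^2$.

We call $K$ *tame* if it is definable in an o-minimal expansion of the real field [8]. In that case "definable" will mean first order definable, with real parameters, in $(\mathbb R,+,\cdot,K)$. If $K$ is semialgebraic, the definable sets are the semialgebraic ones. Only two consequences of o-minimality are needed.

- (T1) Every countable definable set is finite.
- (T2) There are nondecreasing functions $g_1\le g_2\le\cdots$ on $[0,\infty)$ such that every nondecreasing definable $g:[0,\infty)\to[0,\infty)$ is majorized by one of them.

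In the semialgebraic case one may take $g_m(t)=m(1+t)^m$. In general, (T2) follows from the uniform bound on growth [8, 21]: all members of a definable family of functions of one variable are eventually majorized by a single definable function. Indeed, there are only countably many formulas, so countably many majorants suffice. These are eventually continuous and can be made nondecreasing. One then adds integer constants and takes finite maxima.

## 3 Asymptotic cones of higher order

### 3.1 Preliminary results

For a face $F$ of $B$, set $d_F(x)=\operatorname{dist}(x,K+F^\perp)$. Since $B^\perp$ is the lineality space of $K$, we have $d_B=\operatorname{dist}(\cdot,K)$.

**Proposition 3.1** *The following assertions hold.*

(a) *The map $F\mapsto F^\circ$ is a bijection from the faces of $B$ onto the asymptotic cones of $K$. For every face $F$ there is a chain with $L_r=F^\perp$.*

(b) *If $F$ is a face, $u\in F^\circ$ and $G=F\cap u^\perp$, then $d_F(x+tu)\to d_G(x)$ as $t\to+\infty$, for every $x$.*

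(c) *For every face $F$ there is an affine function $\lambda_F(x)=c_F-\langle a_F,x\rangle$, with $a_F\in\operatorname{ri}F$, such that*
$$d_F(x)\le1\ \Longrightarrow\ \lambda_F(x)\ge1+\|\pi_Fx\|. \tag{3}$$

**Proof.** (a) The barrier cone of $K+L_i$ is $F_i=B\cap L_i^\perp$. The chain condition reads $u_i\in F_{i-1}^\circ$, so each $F_i$ is a face of $B$, and $(K+L_r)^\infty=F_r^\circ$.

Conversely, let $F$ be a face with $F\subsetneq F_{i-1}$. Then $F$ lies in the relative boundary of $F_{i-1}$. A nontrivial supporting hyperplane at a point of $\operatorname{ri}F$ gives $u_i\in F_{i-1}^\circ$ with $F\subseteq F_i$ and $\dim F_i<\dim F_{i-1}$. After finitely many steps we reach $F$. Appending a basis of $F^\perp$ to the chain yields $L_r=F^\perp$.

Finally, faces with the same polar have the same closure, hence the same relative interior, so they coincide.

(b) The sets $K+F^\perp+\mathbb Ru$ and $K+G^\perp$ have the same support function, namely $\sigma$ on $G$ and $+\infty$ elsewhere. Hence $\inf_{t\in\mathbb R}d_F(x+tu)=d_G(x)$. Since $u\in F^\circ=(K+F^\perp)^\infty$, the function $t\mapsto d_F(x+tu)$ is nonincreasing.

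(c) Choose $a_F$ so that the compact set $a_F+(\mathbb B\cap\operatorname{span}F)$ lies in $\operatorname{ri}F$. The function $\sigma$ is bounded on this set. If $d_F(x)\le1$, then $\langle y,x\rangle\le\sigma(y)+\|y\|$ for all $y\in F$. Taking the supremum over the compact set, we find that $\langle a_F,x\rangle+\|\pi_Fx\|$ is bounded above by a constant. ■

In particular, sets with the same barrier cone have the same asymptotic cones.

**Example 3.2** (a) The barrier cone of a parabolic region is an open halfplane together with the origin. Hence the set (1) has four asymptotic cones.

(b) For the Lorentz cone $C\subseteq\mathbb R^3$, every halfspace supporting $C$ along a ray is a second order cone. There are infinitely many.

(c) The set $\{(\alpha,z)\in\mathbb R\times C:\ \alpha\ge\|z\|^2\}$ has only two cones of order at most two, $\mathbb R_+\times\{0\}$ and $\mathbb R\times C$. By (b), it has infinitely many of order three.

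### 3.2 The case of sets with closed linear images

**Proposition 3.3** *If all linear images of $K$ are closed, then $K$ has at most countably many asymptotic cones.*

**Proof.** Let $F$ be a face of $B$ of dimension $d\ge1$, and let $y\in\operatorname{ri}F$. The image of $K$ under $\langle y,\cdot\rangle$ is closed, so $K_y=\{x\in K:\langle y,x\rangle=\sigma(y)\}$ contains a point $x$.

Take a chain with $L_r=F^\perp$. Each $K+L_{i-1}$ is closed and has $u_i$ as an asymptotic direction. Hence there is $x_i\in K$ with $x_i-x\in u_i+L_{i-1}$. As $y\perp L_r$, we have $x_i\in K_y$. The vectors $x_i-x$ span $L_r$, so $\dim K_y\ge n-d$.

Let $\mathcal M$ be the countable family of $d$-dimensional affine subspaces spanned by rational points. Every convex set of dimension at least $n-d$ meets a member of $\mathcal M$: it suffices to perturb slightly a transversal subspace through a relative interior point. The map $\Pi(z)=z-\operatorname{proj}_K(z)$ is Lipschitz and equals $y$ on $y+K_y$. Therefore
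$$\operatorname{ri}F=\bigcup_{M\in\mathcal M}\Pi(Z_{F,M}),\qquad Z_{F,M}=M\cap\Pi^{-1}(\operatorname{ri}F).$$

Since $\operatorname{ri}F$ has positive $d$-dimensional measure, so does one of the Borel sets $Z_{F,M}$. For fixed $M$, the sets $Z_{F,M}$ are pairwise disjoint, so only countably many have positive measure. Thus $B$ has at most countably many faces of each dimension, and Proposition 3.1(a) applies. ■

## 4 Frank–Wolfe sets

### 4.1 Some preliminaries

In this subsection $K$ is tame. Given sequences $\alpha_k\ge0$ and $\beta_k\to+\infty$, we write $\alpha_k\prec\beta_k$ if every nondecreasing definable $g:[0,\infty)\to[0,\infty)$ satisfies $g(\alpha_k)\le\beta_k$ for all large $k$. This relation is preserved when the sequences are changed by bounded summands, or by factors bounded away from $0$ and $\infty$.

The next lemma says that, inside a definable set, such a separation of scales can be made as wide as we please.

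**Lemma 4.1** *Let $S$ be a definable set, $I$ a finite set, and $\mu_i,\lambda_i:S\to(0,\infty)$, $i\in I$, definable functions. Suppose that some sequence $w_k\in S$ satisfies $\lambda_i(w_k)\to+\infty$ and $\mu_i(w_k)\prec\lambda_i(w_k)$ for all $i$. Then for every nondecreasing $\Lambda:(0,\infty)\to\mathbb R$, definable or not, there is $w\in S$ with*
$$\lambda_i(w)\ge\Lambda(\mu_i(w))\qquad\text{for all }i\in I.$$

**Proof.** We use induction on $|I|$, the case $I=\emptyset$ being trivial. Let $R_k=\max_i\lambda_i(w_k)$. After passing to a subsequence, $I$ splits into $J\ne\emptyset$ and $J'$ such that
$$R_k\le g(\lambda_j(w_k))\quad(j\in J),\qquad \lambda_j(w_k)\prec R_k\quad(j\in J'),$$
where $g$ is a fixed nondecreasing definable function. Put $\nu_k=\min_{j\in J}\lambda_j(w_k)$, so that $R_k\le g(\nu_k)$.

For $p=(m,l)\in\mathbb R^I\times\mathbb R^{J'}$ define, with $\sup\emptyset=0$,
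$$\varphi(p)=\sup\Big\{\min_{j\in J}\lambda_j(w):\ w\in S,\ \ \mu_i(w)\le m_i\ (i\in I),\ \ \lambda_j(w)\ge l_j\ (j\in J')\Big\}.$$
This function is nondecreasing in $m$ and nonincreasing in $l$. Let $p^+$ be obtained by adding $1$ to each $m_i$ and subtracting $1$ from each $l_j$, and set
$$h(t)=\sup\{\varphi(p):\ \|p\|_\infty\le t,\ \varphi(p^+)<+\infty\}.$$

The value $h(t)$ is finite. Indeed, the integer point $\hat p=(\lceil m\rceil,\lfloor l\rfloor)$ satisfies $\varphi(p)\le\varphi(\hat p)\le\varphi(p^+)$, and only finitely many such points occur for a given $t$. Moreover, $h$ is nondecreasing and definable.

Let $p_k$ have coordinates $m_i=\mu_i(w_k)$ and $l_j=\lambda_j(w_k)$. Then $\|p_k\|_\infty\prec R_k$, so for large $k$
$$g\big(h(\|p_k\|_\infty)\big)+1\le R_k\le g(\nu_k).$$
Hence $h(\|p_k\|_\infty)<\nu_k\le\varphi(p_k)$, which forces $\varphi(p_k^+)=+\infty$.

Apply the induction hypothesis to the definable set $S'$ of points with positive coordinates at which $\varphi=+\infty$, to the coordinate functions $m_j,l_j$ with $j\in J'$, and to the sequence $p_k^+$. We obtain $p\in S'$ with $l_j\ge\Lambda(m_j)$ for $j\in J'$. Since $\varphi(p)=+\infty$, there is $w\in S$ with $\mu_i(w)\le m_i$ for all $i$, with $\lambda_j(w)\ge l_j$ for $j\in J'$, and with $\lambda_j(w)\ge\Lambda(m_j)$ for $j\in J$. This $w$ has the required property. ■

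Fix $0<\varepsilon\le1$. Choose $0=\tau_0<\tau_1<\cdots$ with increasing gaps and with $\tau_m\ge g_m(m+2)$ for $m\ge1$, where the $g_m$ come from (T2). Let $\Psi$ be the piecewise linear function with $\Psi(\tau_m)=m+1$. It is concave, and $g_l(\Psi(t))\le t$ for $t\ge\tau_l$. Hence $\psi=\varepsilon/(2\Psi)$ is convex, is at most $\varepsilon/2$, decreases to $0$, and satisfies
$$1/\psi(t_k)\prec t_k\qquad\text{whenever }t_k\to+\infty. \tag{4}$$
For semialgebraic $K$ one may simply take $\psi(t)=\varepsilon/(2\log(e+t))$.

For a face $F$ of $B$ and $1\le\theta\le2$, consider
$$D_F(\theta)=\{x:\ \lambda_F(x)\ge0,\ \ d_F(x)+\theta\,\psi(\lambda_F(x))\le\varepsilon\}.$$
These sets are closed, convex and invariant under translations in $F^\perp$, and they contain $K$.

**Lemma 4.2** *There is a closed convex set $C_F=C_F+F^\perp$ with $D_F(2)\subseteq C_F\subseteq D_F(1)$ such that $C_F\cap\{\lambda_F\le M\}$ is a polyhedron for every $M$.*

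**Proof.** We work in $\operatorname{span}F$ and add $F^\perp$ at the end. Write $E_m=D_F(1+1/m)$. By (3), $E_m\subseteq\operatorname{int}E_{m+1}$, and the set $\operatorname{bd}E_{m+1}\cap\{\lambda_F\le m\}$ is compact. By separation, some polyhedron $P_m\supseteq E_m$ misses this compact set.

Fix $x_0\in E_1$ and an integer $m_0\ge\lambda_F(x_0)$. For $m\ge m_0$, the convex set $P_m\cap\{\lambda_F\le m\}$ contains $x_0$ and misses $\operatorname{bd}E_{m+1}$. It therefore lies in $E_{m+1}$, hence in $D_F(1)$ and in every $P_l$ with $l>m$. Take $C_F=\bigcap_{m\ge m_0}P_m$. ■

### 4.2 The case of tame sets

**Proposition 4.3** *Let $K$ be tame, with finitely many asymptotic cones. Then $K'=\bigcap_FC_F$, where $F$ runs over the faces of $B$, is completely Frank–Wolfe, and $K\subseteq K'\subseteq K+\varepsilon\mathbb B$.*

**Proof.** The inclusions follow from Lemma 4.2 and $d_B=\operatorname{dist}(\cdot,K)$.

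Fix affine maps $T_1,\dots,T_m$ on $\mathbb R^N$, with linear parts $T_j^0$, and a quadratic function $q$. For each index $i=(j,F)$ put
$$C_i=T_j^{-1}(C_F),\qquad s_i=\varepsilon-d_F\circ T_j,\qquad \lambda_i=\lambda_F\circ T_j.$$
The functions $s_i$ and $\lambda_i$ are definable and Lipschitz.

A *system* is a pair $(P,I)$, where $P\subseteq\mathbb R^N$ is a polyhedron and $I$ is a set of indices such that $(j,F)\in I$ implies $(j,G)\in I$ for all faces $G\subseteq F$. Let $X(P,I)=P\cap\bigcap_{i\in I}C_i$. A sequence $z_k\in P$ is *admissible* if each $i\in I$ is of one of two types:

- *near:* $z_k\in C_i$ for all $k$, and $\lambda_i(z_k)$ is bounded;
- *far:* $s_i(z_k)>0$, $\lambda_i(z_k)\to+\infty$, and $1/s_i(z_k)\prec\lambda_i(z_k)$.

Since $s_i\ge\psi(\lambda_i)$ on $C_i$, relation (4) shows that every sequence in $X(P,I)$ has an admissible subsequence. We prove the following.

**Claim.** *If $q>0$ on $X(P,I)$, then no admissible sequence satisfies $\limsup q(z_k)\le0$.*

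The proposition follows from the Claim. Take $I$ to be the set of all indices, and add a constant to $q$ so that a finite unattained infimum becomes $0$.

We argue by induction on $\dim P$. Suppose that such a sequence exists. We may intersect $P$ with the polyhedra $C_i\cap\{\lambda_i\le M\}$, for all near $i$ and a large $M$. So we assume that $P$ is contained in each of them.

If $z_k$ has a bounded subsequence, then no index is far and $X(P,I)=P$. A cluster point then contradicts $q>0$. This settles in particular the case $\dim P=0$. We may thus assume that
$$R_k=\|z_k\|\to+\infty,\qquad z_k/R_k\to u.$$

*Step 1. Let $\rho_k=R_k^{-1/4}$. For all large $k$, $q>0$ on $P\cap(z_k+\rho_k\mathbb B)$.*

For far $i$ and large $k$ we have $1/s_i(z_k)\le\lambda_i(z_k)^{1/8}=O(R_k^{1/8})$, so $\rho_k=o(s_i(z_k))$. Consequently, any sequence $w_k\in P\cap(z_k+\rho_k\mathbb B)$ is admissible from some term on, with the same near and far indices.

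If the assertion fails, then along a subsequence such points $w_k$ can be chosen in the definable set
$$S=\{x\in P:\ q(x)\le0,\ s_i(x)>0\text{ for all far }i\}.$$
By (3), $\lambda_i\ge1$ on $S$ for far $i$. Apply Lemma 4.1 to the far indices, with $\mu_i=1/s_i$ and $\Lambda(\mu)=\min\{t\ge0:2\psi(t)\le1/\mu\}$. It gives $w\in S$ with $s_i(w)\ge2\psi(\lambda_i(w))$ for all far $i$. Since $D_F(2)\subseteq C_F$, this point belongs to $X(P,I)$. As $q(w)\le0$, we have a contradiction.

*Step 2. There are a face $\Phi$ of $P$ and an admissible sequence $w_k\in\Phi$ with $q(w_k)\to0$, such that $u\in\Phi^\infty$ and the restriction of $q$ to $\operatorname{aff}\Phi$ is invariant under translations along $u$.*

Let $w_k$ minimize $q(x)+\rho_k^{-2}\|x-z_k\|^2$ over $P\cap(z_k+\rho_k\mathbb B)$. For large $k$ we have $q(z_k)\le1$, so Step 1 gives
$$0<q(w_k)\le q(z_k),\qquad \|w_k-z_k\|<\rho_k.$$
Thus $q(w_k)\to0$. Along a subsequence, all $w_k$ lie in the relative interior of one face $\Phi$ of $P$. Since $w_k/R_k\to u$, we have $u\in\Phi^\infty$.

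Write $\operatorname{aff}\Phi=x_0+V$ and
$$q(x_0+v)=\tfrac12\langle Av,v\rangle+\langle b,v\rangle+c,\qquad v\in V,$$
with $A:V\to V$ symmetric and $b\in V$. The vectors $v_k=w_k-x_0$ satisfy the optimality condition along $V$, which gives
$$\|Av_k+b\|\le2/\rho_k=2R_k^{1/4}.$$

Decompose $v_k=v_k'+v_k''$ with $v_k'\in\ker A$ and $v_k''\in\operatorname{range}A$. Then $v_k''=O(R_k^{1/4})$, so $v_k'/R_k\to u$ and $Au=0$. Moreover,
$$q(w_k)=\langle b,v_k'\rangle+O(R_k^{1/2}).$$
Dividing by $R_k$ gives $\langle b,u\rangle=0$, which completes this step.

*Step 3. Reduction of the dimension.*

For $(j,F)\in I$ we have $d_F(T_jz_k)\le\varepsilon$, hence $T_j^0u\in F^\circ$. Define
$$I'=\{(j,F)\in I:\ T_j^0u\in F^\perp\},\qquad P'=(\Phi+\mathbb Ru)\cap u^\perp.$$
Then $(P',I')$ is a system and $\dim P'=\dim\Phi-1<\dim P$. For $i\in I'$, the set $C_i$ and the functions $s_i,\lambda_i$ are invariant along $u$. Therefore $w_k'=w_k-\langle w_k,u\rangle u$ is admissible for $(P',I')$, and $q(w_k')=q(w_k)\to0$. This contradicts the induction hypothesis, once we show that $q>0$ on $X(P',I')$.

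Let $x\in X(P',I')$. For large $t$, the point $x+tu$ belongs to $\Phi$ and to every $C_i$ with $i\in I'$. Now let $i=(j,F)\in I\setminus I'$ and $G=F\cap(T_j^0u)^\perp$. Then $(j,G)\in I'$, so $T_jx\in C_G$ and $d_G(T_jx)<\varepsilon$.

Since $a_F\in\operatorname{ri}F$ and $T_j^0u\in F^\circ\setminus F^\perp$, we have $\lambda_i(x+tu)\to+\infty$. By Proposition 3.1(b),
$$d_F(T_j(x+tu))+2\psi(\lambda_i(x+tu))\ \longrightarrow\ d_G(T_jx)<\varepsilon.$$
Hence $x+tu\in C_i$ for large $t$. Thus $x+tu\in X(P,I)$ for large $t$, and Step 2 gives $q(x)=q(x+tu)>0$. ■

We can now state the main result.

**Theorem 4.4** *Let $K\subseteq\mathbb R^n$ be nonempty, closed, convex and tame. The following assertions are equivalent.*

(a) *$K$ has finitely many asymptotic cones.*

(b) *For every $\varepsilon>0$ there is a completely Frank–Wolfe closed convex set $K'$ with $K\subseteq K'\subseteq K+\varepsilon\mathbb B$.*

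(c) *Some convex Frank–Wolfe set lies at finite Hausdorff distance from $K$.*

(d) *Some closed convex set with the same barrier cone as $K$ has only closed linear images.*

**Proof.** (a) ⇒ (b) is Proposition 4.3, and (b) ⇒ (c) ⇒ (d) is clear from Section 2.

(d) ⇒ (a). By Propositions 3.3 and 3.1(a), $B$ has at most countably many faces. If $F$ is the face with $y\in\operatorname{ri}F$, then
$$\operatorname{span}F=\{z:\ y\pm tz\in B\text{ for some }t>0\}.$$
Hence the set of all matrices $\pi_F$ is definable, and by (T1) it is finite. Since $F=B\cap\operatorname{span}F$, there are finitely many faces. ■

**Corollary 4.5** *A tame nonempty convex set whose linear images are all closed is a Hausdorff limit of completely Frank–Wolfe convex sets. This applies to every nonempty set defined by finitely many convex polynomial inequalities.*

**Proof.** The first assertion is (d) ⇒ (b). On a set defined by finitely many convex polynomial inequalities, every convex polynomial that is bounded below attains its infimum [3]. Applying this to $\|Tx-b\|^2$ shows that its linear images are closed. ■

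**Remark 4.6** The set (1) is thus a limit of convex Frank–Wolfe sets. By contrast, the sets in Example 3.2(b) and (c) are at infinite distance from all of them. Example 3.2(c) also shows that cones of order higher than two must be counted in Theorem 4.4.

### 4.3 The general case

We now drop tameness. If we only ask to preserve the asymptotic cones, and not to stay at small distance, finiteness remains sufficient, and for more objective functions.

**Theorem 4.7** *Let $K$ be a nonempty closed convex set with finitely many asymptotic cones. There is a closed convex set $K'\supseteq K$, with the same barrier cone, such that every semialgebraic set disjoint from $K'$ is disjoint from some polyhedron containing $K'$.*

*Consequently, if a semialgebraic function on $\mathbb R^n$ has a finite unattained infimum on $K'$, then it has one on some polyhedron. In particular, every polynomial of degree at most three that is bounded below on $K'$ attains its infimum there.*

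**Proof.** For each face $F$ of $B$, let
$$W_F=\Big\{x:\ \operatorname{dist}(x,F^\circ)\le\frac{\|\pi_Fx\|}{\log(2+\|\pi_Fx\|)}\Big\}.$$
If $y\in\operatorname{ri}F$, then $y+\kappa(\mathbb B\cap\operatorname{span}F)\subseteq F$ for some $\kappa>0$. Hence
$$\langle y,x\rangle+\kappa\|\pi_Fx\|\le(\|y\|+\kappa)\operatorname{dist}(x,F^\circ)\qquad\text{for all }x.$$
So $\langle y,\cdot\rangle$ is bounded above on $W_F$.

Take a dense sequence $(y_{F,m})_m$ in $\operatorname{ri}F$. Choose $\beta_{F,m}\ge m\|y_{F,m}\|$ so large that the set
$$H_{F,m}=\{x:\langle y_{F,m},x\rangle\le\beta_{F,m}\}$$
contains $K\cup W_F$. Let $P_k=\bigcap_F\bigcap_{m\le k}H_{F,m}$, which is a polyhedron, and let $K'=\bigcap_kP_k$. Since $K'\supseteq K$, we have $\operatorname{bar}K'\subseteq B$. Equality holds because the convex hull of the points $y_{F,m}$ contains $\operatorname{ri}F$.

Suppose that a semialgebraic set $S$ contains a point $z_k\in P_k$ for every $k$. We show that $S$ meets $K'$. Along a subsequence, each face $F$ is of one of two types:

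- *near:* $\|\pi_Fz_k\|\le M$, where $M$ is a fixed integer;
- *far:* $\|\pi_Fz_k\|\to+\infty$ and $\pi_Fz_k/\|\pi_Fz_k\|\to u_F$.

For far $F$ we have $\langle y_{F,m},u_F\rangle\le0$ for all $m$, so $u_F\in F^\circ$.

Let $S'$ be the set of $x\in S\cap P_M$ with $\|\pi_Fx\|\le M$ for near $F$ and $\pi_Fx\ne0$ for far $F$. It is semialgebraic and contains the terms of the subsequence from some point on. For near $F$ it lies in every $H_{F,m}$, by the choice of $\beta_{F,m}$. If no face is far, we are done.

Otherwise, consider on $S'$ the semialgebraic map with coordinates
$$\xi_F=\frac1{\|\pi_Fx\|},\qquad \eta_F=\Big\|\frac{\pi_Fx}{\|\pi_Fx\|}-u_F\Big\|\qquad(F\text{ far}).$$
The origin lies in the closure of its image. By curve selection [4], the image contains a semialgebraic curve tending to the origin. Puiseux expansion gives $a>0$ with $\eta_F\le\xi_F^{\,a}$ near the end of this curve, for all far $F$.

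Hence some $x\in S'$ satisfies $\eta_F\le1/\log(2+\|\pi_Fx\|)$ for all far $F$. As $\operatorname{dist}(x,F^\circ)\le\eta_F\|\pi_Fx\|$, this point lies in $W_F$ for all far $F$. Thus $x\in S\cap K'$.

Finally, let $\gamma$ be a finite unattained infimum on $K'$ of a semialgebraic function $f$. Taking $S=\{f\le\gamma\}$, we get $f>\gamma$ on a polyhedron $P\supseteq K'$. Then $\inf_Pf=\gamma$ is not attained. For polynomials of degree at most three this is impossible, by the theorem of Andronov, Belousov and Shironin [2] (see also [3]). ■

**Corollary 4.8** *Every closed convex cone $C\subseteq\mathbb R^n$ is the asymptotic cone of a convex Frank–Wolfe set.*

**Proof.** Take a dense sequence $y_m$ in $\mathbb B\cap\operatorname{ri}C^\circ$. Let $K$ be the polar of the compact convex set $\operatorname{co}(\{0\}\cup\{y_m/m:m\ge1\})$. Then $\operatorname{bar}K=\{0\}\cup\operatorname{ri}C^\circ$. This cone has at most two faces and its polar is $C$, so Theorem 4.7 applies. ■

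Hausdorff approximation, on the other hand, can fail in the simplest possible asymptotic situation.

**Theorem 4.9** *There is a closed convex set $K\subseteq\mathbb R^4$ with exactly two asymptotic cones, and with all linear images closed, such that no set at finite Hausdorff distance from $K$, convex or not, is a Frank–Wolfe set.*

**Proof.** Call a unit vector of $\mathbb R^3$ rational if it is proportional to a vector of $\mathbb Q^3$. Enumerate these vectors as $n_1,n_2,\dots$, and let $\Gamma_m$ be the great circle orthogonal to $n_m$. Choose a sequence $e_j$, dense in the unit sphere, outside $\Gamma=\bigcup_m\Gamma_m$.

Choose $t_j\ge j$ with $t_j^2\langle n_m,e_j\rangle^2\ge2t_j^{3/2}$ for $m\le j$. Then for $c_m\ge0$ large enough, the convex function
$$f_m(x)=\|x\|^2-\langle n_m,x\rangle^2+\|x\|^{3/2}-c_m$$
satisfies $f_m(t_je_j)\le t_j^2-t_j^{3/2}$ for all $j$.

Let $K$ be the epigraph of $f=\sup_mf_m$. This function is finite, convex and of superlinear growth. Hence $K^\infty=\mathbb R_+(0,1)$ and $K+\mathbb R(0,1)=\mathbb R^4$, so there are two asymptotic cones. A linear map either annihilates $(0,1)$, and then maps $K$ onto its range, or has closed image by [22, Theorem 9.1].

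Let $X$ be at finite Hausdorff distance from $K$. For unit vectors $u$ put
$$q_u(x,\alpha)=\alpha-\langle u,x\rangle^2,\qquad v(u)=\inf_Xq_u.$$
The function $v$ is upper semicontinuous and bounded above. A bounded displacement of $(x,\alpha)$ changes $q_u$ by $O(1+\|x\|)$. This has two consequences.

- We have $v(e_j)\le-t_j^{3/2}+O(t_j)\to-\infty$. So every set $\{v<c\}$ is open and dense in the sphere.
- For $u\in\Gamma_m$ we have $q_u\ge\|x\|^{3/2}-c_m$ on $K$, hence $q_u\ge\|x\|^{3/2}-O(1+\|x\|)$ on $X$, uniformly in $u$. So $v$ is finite and continuous on each $\Gamma_m$.

Let $u\in\Gamma_m$. Arbitrarily close to $u$ there are a rational $u'\in\Gamma_m$ and a rational $u''$ with $v(u'')<v(u)-1$. The vectors $u'$ and $u''$ lie on a common circle $\Gamma_l$. Thus $v$ is continuous along the path formed by the short arcs from $u$ to $u'$ and from $u'$ to $u''$. By the intermediate value theorem, *every neighbourhood of $u$ contains points of $\Gamma$ at which $v$ takes any prescribed value in $[v(u)-1,v(u)]$.*

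Take $u_0\in\Gamma$ and put $\gamma=v(u_0)-1$. Suppose that $u_k\in\Gamma$ satisfies $v(u_k)=\gamma+2^{-k}$. Choose $(x_k,\alpha_k)\in X$ with $q_{u_k}(x_k,\alpha_k)<\gamma+2^{1-k}$. Next choose $\delta_k>0$ with $\delta_k(1+\|x_k\|^2)\le4^{-k}$ and, if $k\ge1$, with $\delta_k\le\delta_{k-1}/2$. Finally choose $u_{k+1}\in\Gamma$ within distance $\delta_k$ of $u_k$, with $v(u_{k+1})=\gamma+2^{-k-1}$.

The $u_k$ converge to some $u$, and $\|u-u_k\|\le2\delta_k$. Hence $|q_u-q_{u_k}|\le4\delta_k\|x\|^2$. For each $(x,\alpha)\in X$ and all large $k$,
$$q_u(x,\alpha)\ge\gamma+2^{-k}-4^{1-k}\|x\|^2>\gamma.$$
On the other hand, $q_u(x_k,\alpha_k)\le\gamma+2^{1-k}+4^{1-k}\to\gamma$. So $q_u$ has the finite unattained infimum $\gamma$ on $X$. ■

### 4.4 The case of convex functions

For a convex $f:\mathbb R^n\to\mathbb R$, the barrier cone of $\operatorname{epi}f$ is $\mathbb R_+(\operatorname{dom}f^*\times\{-1\})$. Thus $\operatorname{epi}f$ has finitely many asymptotic cones exactly when $\operatorname{dom}f^*$ has finitely many faces. Among these cones are the epigraphs of $f^\infty$ and of the second order asymptotic functions $f^{\infty2}(u;\cdot)$ of [10].

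**Corollary 4.10** *Let $f:\mathbb R^n\to\mathbb R$ be convex and Lipschitz, with tame epigraph. The following are equivalent.*

(a) *$\operatorname{dom}f^*$ has finitely many faces.*

(b) *For every $\varepsilon>0$ there is a convex $g$ with $f-\varepsilon\le g\le f$ such that, for every quadratic $q$, the function $g+q$ attains its infimum on each nonempty polyhedron on which it is bounded below.*

(c) *There is a convex $g$ with $f-g$ bounded such that, for every $c\in\mathbb R^n$, the function $g-\langle c,\cdot\rangle$ attains its infimum on each affine subspace on which it is bounded below.*

**Proof.** (a) ⇒ (b). Let $\ell$ be a Lipschitz constant of $f$. Apply Theorem 4.4(b) to $\operatorname{epi}f$ with $\varepsilon/(1+\ell)$ in place of $\varepsilon$. The set $K'$ lies between $\operatorname{epi}f$ and $\operatorname{epi}(f-\varepsilon)$, so it is the epigraph of a convex function $g$. Given a polyhedron $P$, minimize the quadratic function $\alpha+q(x)$ over $K'\cap(P\times\mathbb R)$.

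(b) ⇒ (c) is clear.

(c) ⇒ (a). By Theorem 4.4, it suffices to show that $\operatorname{epi}g+L$ is closed for every subspace $L$. If $(0,1)\in L$, this sum is the whole space. Otherwise $L=\{(v,\langle c,v\rangle):v\in V\}$ for some vector $c$ and subspace $V$. The convex function
$$\varphi(x)=\inf_{v\in V}\big(g(x-v)+\langle c,v\rangle\big)$$
is either identically $-\infty$ or finite and continuous. In the first case the sum is again the whole space. In the second the infimum is attained, so the sum is $\operatorname{epi}\varphi$. ■

**Example 4.11** (a) The function $\log\sum_ie^{x_i}$ has tame epigraph [24], and the domain of its conjugate is a simplex. It therefore satisfies (b).

(b) For $f(x)=\|x\|$ one has $f^{\infty2}(u;v)=\langle u,v\rangle/\|u\|$ for $u\ne0$ [10, Example 4.12]. If $n\ge2$, these are infinitely many functions, so even (c) fails.

(c) The function $\|x\|-\log(1+\|x\|)$ has the same first order asymptotic function as the norm. The domain of its conjugate is an open ball, so it satisfies (b).

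**Conclusions.** For a tame closed convex set, the failure of the Frank–Wolfe theorem can be removed by an arbitrarily small convex perturbation exactly when the set has finitely many asymptotic cones. For arbitrary closed convex sets, finitely many asymptotic cones can always be realized by a convex Frank–Wolfe set, and uncountably many never can. We have not determined which countably infinite families can be realized. Nor do we know whether Theorem 4.4(b) extends to cubic objective functions.
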